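# Balanced Contrastive Imitation Learning: An Exact Threshold for Compact Expert Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial imitation objectives are often justified by showing that they approximate total variation within a constant factor $\kappa$. Policy Contrastive Imitation Learning is justified in this way, and it adds the hypothesis that a compact representation of the expert gives a better discriminator. We determine what these two properties guarantee when the dynamics are unknown and demonstrations contain only states. Let $C>1$ bound the per-step density ratio between the candidate policies and a known base policy. Without compactness, sample complexity polynomial in the horizon $H$ is possible if and only if $\kappa=1$. With compactness, it is possible if and only if $1/\kappa+1/C\ge1$. In all remaining cases the worst-case sample complexity is $\exp(\Theta(\sqrt H))$. Our algorithm, Balanced Contrastive Imitation Learning (BCIL), attains the threshold. It is oracle-efficient and needs no Bellman completeness, low-rank structure or model class.

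## 1. Introduction

Imitation lets an agent acquire a skill by watching it performed. Adversarial imitation learning (AIL) trains a discriminator to separate the agent from the expert and rewards the agent for closing the gap (Ho & Ermon, 2016). It is especially useful when the expert's actions are not recorded, since behavioral cloning is then unavailable. However, a discriminator class small enough to be learned usually sees only part of the difference between two policies. It is not well understood which imperfect discriminators suffice.

Huang et al. (2023) propose an answer in Policy Contrastive Imitation Learning (PCIL). They argue that the discriminator should map the expert's states to a compact cluster, and they support this with experiments. They also prove that, with unrestricted encoders, their linearized objective is equivalent to total variation (TV) up to constants. Two questions remain. Does such an equivalence allow efficient learning? And does compactness provide anything that equivalence does not?

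In this paper, we answer both questions. Let $\kappa$ be the equivalence constant, and let $C>1$ bound the per-step density ratio to a base policy. With finitely many actions, one can always take $C=|\mathcal A|$. For fixed $\kappa$, $C$ and a small fixed accuracy, the worst-case sample complexity depends on the horizon as follows.

| | Arbitrary discriminator | Compact expert representation |
|---|---|---|
| $\kappa=1$ | polynomial | polynomial |
| $1<\kappa\le C/(C-1)$ | $\exp(\Theta(\sqrt H))$ | polynomial |
| $\kappa>C/(C-1)$ | $\exp(\Theta(\sqrt H))$ | $\exp(\Theta(\sqrt H))$ |

For example, with two actions, a compact discriminator that sees half of the TV distance always suffices. An arbitrary discriminator that sees 99% of it does not.

Our contributions are threefold. (1) We give a polynomial algorithm for compact representations whenever $1/\kappa+1/C\ge1$. (2) We prove that no algorithm can improve this threshold. (3) We prove that without compactness every $\kappa>1$ is hard. To our knowledge, this is the first superpolynomial separation between compact and arbitrary discriminators in imitation learning.

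## 2. Preliminaries

### 2.1 Notations

We consider an unknown Markov decision process with states $x_0,\dots,x_H$, where action $a_t$ leads from $x_{t-1}$ to $x_t$ through a kernel $P$. States include their time index, and all spaces are standard Borel. Let $\rho_t^\pi$ be the law of $x_t$ under a policy $\pi$, and let $\rho_t^E$ be its law under the Markov expert $\pi^E$. For a measure $\mu$, write $\mu f=\int f\,d\mu$, $\mu_+$ for its positive part and $|\mu|$ for its mass. Thus $D_{TV}(\rho,\rho')=|(\rho-\rho')_+|$. The error of a policy is
$$\operatorname{err}(\pi)=\max_t D_{TV}(\rho_t^\pi,\rho_t^E).$$
For any state reward in $[0,1]$, the return of $\pi$ is within $H\operatorname{err}(\pi)$ of the expert's.

The learner knows a base policy $\pi^0$ and finite classes $\Pi_t\ni\pi_t^E$. Each $\pi\in\Pi_t$ has a known density $\ell_\pi(x,a)\le C$ with respect to $\pi^0(\cdot\mid x)$. We call $C$ the *coverage*. A *sample* is either an expert state sequence or an episode run by the learner from the initial distribution.

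### 2.2 Adversarial Imitation Learning

The learner also has a finite class $\mathcal F$ of discriminators, which map states to $[0,1]$. We put $\Lambda=\log(2|\mathcal F|\max_t|\Pi_t|/\delta)$, where $\delta$ is the failure probability.

**Definition.** The class $\mathcal F$ is *$\kappa$-equivalent* if for every policy $\pi$ and time $t$ there is $f\in\mathcal F$ with
$$D_{TV}(\rho_t^\pi,\rho_t^E)\le\kappa\,(\rho_t^\pi f-\rho_t^Ef).\tag{1}$$
It has *spread at most $\sigma$* if this $f$ can always be chosen with $\rho_t^Ef\le\sigma$. It is *compact* if it has spread zero. It has *slack $\eta$* if we allow an additional $+\eta$ on the right of (1).

These are the two properties behind PCIL. For an encoder $\Phi$ into the unit sphere, put $\bar\Phi=\rho_t^E\Phi$. The PCIL reward is $r=\langle\bar\Phi,\Phi\rangle$, and its objective is $D_{cont}=\max_\Phi(\rho^E_tr-\rho^\pi_tr)$. Set $f=(1-r)/2$. Then the bound
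$$0.25D_{TV}\le D_{cont}\le2D_{TV}\tag{2}$$
of Huang et al. (2023, Theorem 1) becomes (1) with $\kappa=8$. For a restricted encoder class, we treat such a bound as an assumption. Moreover,
$$\rho_t^Ef=\tfrac14\,\mathbb E_{x,x'\sim\rho_t^E}\|\Phi(x)-\Phi(x')\|^2 .$$
So the spread is, up to scale, the term that PCIL minimizes to cluster the expert's states. The unknown $\bar\Phi$ can range over a $\xi$-net of the unit ball. In dimension $d$, this adds $O(d\log(3/\xi))$ to $\Lambda$, at most $\xi$ to the spread and at most $\kappa\xi$ to the slack.

## 3. Balanced Contrastive Imitation Learning

### 3.1 Overview

We learn one time step at a time. The difficulty comes from trajectories that have already strayed without being noticed. They can trigger the discriminator later, exactly when the correct action is played. A greedy learner may then prefer a wrong action, which creates more unnoticed strays.

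Compactness means that the expert triggers no alarms. We can therefore remove alarmed trajectories from all later training data. Suppose that at some step a mass $u$ of alarms comes from new mistakes and a mass $v$ comes from earlier strays. By (1), the unnoticed mass grows by at most $(\kappa-1)u-v$.

The learner cannot tell the two kinds of alarm apart. Nevertheless, it can randomize so that $u\le(C-1)v$, up to a small error. Errors then stop multiplying when $(\kappa-1)(C-1)\le1$, which is the condition $1/\kappa+1/C\ge1$.

Given a target error $\varepsilon\in(0,1)$, set
$$\alpha=\frac{\varepsilon}{16\kappa CH^2},\qquad B=\Big\lceil\frac{3C}{\alpha}\Big\rceil,\qquad\gamma=\frac{\alpha}{4B}.$$
At step $t$, BCIL has policies $\hat\pi_1,\dots,\hat\pi_{t-1}$ and filters $\phi_1,\dots,\phi_{t-1}$ with values in $[0,1]$. It collects data by running these policies and then $\pi^0$. Under this experiment, define
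$$\langle g\rangle=\mathbb E\Big[g(x_{t-1},a_t,x_t)\prod_{1\le i<t}(1-\phi_i(x_i))\Big].$$
Inside $\langle\cdot\rangle$, discriminators and filters are evaluated at $x_t$, and densities at $(x_{t-1},a_t)$.

### 3.2 Contrastive Filter

Start with $\phi=0$. Using the demonstrations and fresh episodes, estimate
$$J(f)=\langle(1-\phi)f\rangle-\gamma^{-1}\rho_t^Ef$$
within $\gamma$ for all $f\in\mathcal F$. If the largest estimate exceeds $2\gamma$, update $\phi\leftarrow\phi+(1-\phi)f$ with a maximizer $f$ and repeat. Otherwise set $\phi_t=\phi$.

The first term of $J$ separates the remaining agent states from the expert. The second enforces compactness.

### 3.3 Balanced Policy Update

Start with $R(x,a)=0$, and define
$$w(x,a)=\frac{1}{Z(x)\,(R_+(x,a)+CB)},\tag{3}$$
where $Z(x)$ makes $\int w(x,a)\,\pi^0(da\mid x)=1$. Using fresh episodes, estimate
$$K(\pi)=\langle\phi_t\,w\,(1-\ell_\pi)\rangle$$
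within $\alpha$ for all $\pi\in\Pi_t$. If the largest estimate exceeds $2\alpha$, update $R\leftarrow R+w(1-\ell_\pi)$ with a maximizer $\pi$, recompute (3), and repeat. Otherwise set $\hat\pi_t=w\pi^0$.

For deterministic candidates and a uniform base policy, the stopping rule has a simple meaning. Every candidate, including the expert, agrees with at least about a $1/|\mathcal A|$ fraction of the actions that were followed by an alarm.

Both loops access the classes by maximizing a weighted empirical sum, as in cost-sensitive classification. We count each such maximization as one oracle call. The normalizer $Z$ is a finite sum when $\mathcal A$ is finite, and otherwise an integral against the known $\pi^0$.

### 3.4 Theoretical Analysis

Our main guarantee tolerates inverse-polynomial spread and slack.

**Theorem 1** (Compact representations). *Let $1/\kappa+1/C\ge1$. Suppose $\mathcal F$ is $\kappa$-equivalent with spread at most $\alpha^4/(256C^2)$ and slack at most $\alpha$. With probability at least $1-\delta$, BCIL returns a policy with $\operatorname{err}(\hat\pi)\le\varepsilon$. It uses*
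$$\tilde O(C^7\alpha^{-8}\Lambda)=\operatorname{poly}(H,C,\kappa,1/\varepsilon)\cdot\Lambda$$
*samples and $O(HC^3\alpha^{-3})$ oracle calls.*

The proof uses (1) at time $t$ only for policies that follow the expert through step $t-1$. It therefore requires nothing of the dynamics on states that the expert never visits. We have not optimized the polynomial.

For all other cases we have the following bound. It adapts the blockwise importance sampling of Li (2026) to forward training.

**Theorem 2** (Arbitrary discriminators). *Let $\kappa\ge1$ and $C>1$. If $\mathcal F$ is $\kappa$-equivalent, error $\varepsilon$ can be attained with probability $1-\delta$ using*
$$\operatorname{poly}(H,C,\kappa)\,\varepsilon^{-2}\Lambda\,\exp\big(4\sqrt{H\log\kappa\log C}\big)$$
*samples.*

Both proofs are in Appendix B.

## 4. Lower Bounds

In this section we ask two questions. (1) Can any algorithm improve the threshold of Theorem 1? (2) Does the theorem survive without compactness?

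### 4.1 Setup

The learner may be adaptive, randomized and computationally unbounded, and it may output any history-dependent policy. It *achieves error $\varepsilon$* on a family if, on each instance, $\operatorname{err}(\hat\pi)\le\varepsilon$ with probability at least $1/2$.

Our instances have finitely many states and a single binary discriminator. The sizes $|\mathcal A|$ and $|\Pi_t|$ depend only on $\kappa$ and $C$. Condition (1) holds without slack for all policies, including history-dependent ones.

### 4.2 Main Results

**Theorem 3** (The threshold is exact). *Fix $\kappa,C>1$ with $1/\kappa+1/C<1$. There is $c>0$ such that the following holds for all large $H$. Achieving error $1/(4\kappa)$ on instances with coverage $C$ and a compact $\kappa$-equivalent discriminator requires at least $e^{c\sqrt H}$ samples.*

For $\kappa=8$, the encoder $\Phi=1-2f\in\{\pm1\}$ in these instances satisfies (2) and maps every expert state to one point. Thus (2) and perfect compactness together guarantee polynomial learning exactly when $C\le8/7$.

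### 4.3 Ablation of Compactness

Without compactness, the threshold falls to $\kappa=1$.

**Theorem 4** (Every constant factor is hard). *Fix $\kappa,C>1$. There is $c>0$ such that the following holds for all large $H$ and all $\sigma\in(0,1/3]$. Achieving error $c\sigma$ on instances with coverage $C$ and a $\kappa$-equivalent discriminator of spread at most $\sigma$ requires at least $\sigma^2e^{c\sqrt H}-2$ samples. If $C\ge2$, the exponent can be replaced by $c_0\sqrt{H\log\kappa\log C}$ for an absolute constant $c_0>0$.*

Taking $\sigma=1/3$ completes the table in Section 1. For $C\ge2$, the exponent matches Theorem 2 up to an absolute factor.

Smaller $\sigma$ shows that the degree of compactness matters too. When $1<\kappa\le C/(C-1)$ and $\sigma$ is inverse polynomial in $H$, Theorem 1 gives error $O(H^2\sigma^{1/4})$ with polynomially many samples. Error $c\sigma$ requires superpolynomially many.

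Appendix A describes the instances, and Appendix B proves both theorems.

## 5. Related Work

### 5.1 Imitation Learning

With action labels and a realizable policy class, behavioral cloning is already sample-efficient (Foster et al., 2024). Without them, the closest work is FAIL (Sun et al., 2019), which combines discriminators with forward training (Ross & Bagnell, 2010). Its general guarantee assumes value realizability and degrades with an inherent Bellman error. MobILE (Kidambi et al., 2021) assumes a realizable model class. Theorem 1 needs none of these conditions.

Li (2026) obtains an $\exp(\Theta(\sqrt H))$ rate for a different problem, reinforcement learning with a reset distribution under pushforward concentrability. That work already trades block length against geometric error growth and masks one block with another. Our instances must also expose every deviation immediately and keep it visible, under every policy. Doing so at the smallest possible $\kappa$ requires different mechanisms. Hiding latent states behind a random encoding is standard (Sekhari et al., 2021; Krishnamurthy et al., 2025). Rohatgi et al. (2025) avoid amplification of verifier errors by backtracking, which episodic access does not allow.

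### 5.2 Representation Learning for Policy Learning

Condition (1) is a version of the restricted approximability of Bai et al. (2019). The spread is the alignment loss of Wang & Isola (2020), applied to expert pairs. Rewards based on the expert's support also appear in Wang et al. (2019).

BCIL borrows several general ideas. Its accounting of removed mass resembles filtering in robust statistics (Diakonikolas et al., 2016). Its balance condition resembles a hard-core distribution (Impagliazzo, 1995). We reach that condition using the potential of Blackwell (1956), with weights similar to those of Abe & Long (1999).

## 6. Conclusion

We determined when a discriminator that approximates TV within a constant supports efficient imitation from states. A compact expert representation moves the threshold from $\kappa=1$ to exactly $\kappa=C/(C-1)$. This proves a precise form of the hypothesis behind PCIL. Our results concern the representation itself: they do not show that gradient training finds it, or that PCIL's original policy update attains the threshold. Those questions remain open, as does the best polynomial in Theorem 1.

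## A. Environments

### A.1 Common Structure

**Actions.** Let $\mathcal A=\{1,\dots,A\}$, let $\pi^0$ be uniform, and let $q=g/A\in[1/C,1)$ for an integer $g$. The class $\Pi_t$ consists of the uniform distributions on $g$-element subsets, so its densities are at most $C$. The expert uses an unknown subset $\theta_t$. Put $e_t=\mathbf 1\{a_t\notin\theta_t\}$. Step $t$ is a *mistake* if $e_t=1$ and is *correct* otherwise.

**States.** A latent state $z_t$ lies in a finite set, identified with $\mathbb Z_D$. Its transition depends only on $(t,z_{t-1},e_t)$, and it determines a bit $y_t$. The learner observes
$$x_t=(t,\ y_t,\ i_t,\ z_t+b_{t,i_t}\bmod D).$$
Here $i_t$ is a fresh uniform element of $\{1,\dots,M\}$, and $b$ is a fixed unknown table. For each $(\theta,b)$ this is an MDP, because $x_t$ determines $z_t$. The only discriminator is $f(x_t)=y_t$.

**Blocks.** Divide the first $mk\le H$ steps into $m$ blocks of length $k$. Afterwards the latent state is frozen. Fix an integer $1\le L<k$. A word $e_{1:t}$ is *typical* if it has at most $k-L$ correct steps in each block.

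For each step $t$ of block $j$, the initial state is *ticket $t$* with probability $\tau_j$, where $\tau_{j+1}=\lambda\tau_j$ and $\lambda>1$. Ticket $t$ does not change before step $t$. Rules for the end of a block are applied last within its final transition.

### A.2 The Compact Environment

Set $\lambda=(\kappa-1)L/(k-L)$ and $k\sum_j\tau_j=1/2$. The remaining initial mass is *idle*. The states idle and *alarm* are absorbing, and $y=1$ only at alarm.

1. At step $t$, ticket $t$ becomes idle if the step is correct. Otherwise it becomes alarm with probability $1/\kappa$ and a *sleeper* with probability $1-1/\kappa$.
2. A sleeper counts later mistakes in its block and becomes idle at the $L$-th.
3. At the end of the block, a remaining sleeper becomes *armed*, with a uniform rank $i\in\{1,\dots,k-L\}$.
4. An armed state of rank $i$ becomes alarm at the $i$-th correct step of the next block. If that block ends first, it becomes idle.

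### A.3 The Non-Compact Environment

Set $\zeta=(\kappa-1)/(\kappa+1)$, $\lambda=1+(\kappa-1)L/(4k)$ and $k\sum_j\tau_j=\sigma$. The remaining initial mass is *off*. This state is absorbing, and $y=0$ only there.

1. After $a_t$ is chosen, ticket $t$ tosses a coin. With probability $1-\zeta$, it becomes off if the step is correct and *stuck* otherwise. With probability $\zeta$, it becomes *waiting* if the step is correct and a *sleeper* otherwise.
2. A stuck state becomes off with probability $1/(2k)$ at each later mistake.
3. A sleeper counts later mistakes in its block and becomes waiting at the $L$-th.
4. At the end of the block, waiting states become off and sleepers become stuck.

## B. Proof

### B.1 Proof of Theorem 1

Assume that all estimates have the stated accuracy. Step 5 verifies this. Fix $t$ and write $\phi=\phi_t$.

**Step 1.** We analyze the filter. Every accepted discriminator has $J>\gamma$. If $f_1,\dots,f_n$ are accepted, the first terms of their objectives telescope to at most 1. Therefore
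$$n\gamma+\gamma^{-1}\sum_i\rho_t^Ef_i\le1.$$
So $n\le1/\gamma$. Since $\phi\le\sum_if_i$, we also have
$$\rho_t^E\phi\le\gamma.\tag{4}$$
At termination, $J(f)\le3\gamma$ for all $f$. Hence
$$\rho_t^Ef\le\gamma^2\quad\Longrightarrow\quad\langle(1-\phi)f\rangle\le4\gamma.\tag{5}$$
The spread is at most $\gamma^2$, because $B\le4C/\alpha$.

**Step 2.** We show that the policy loop stops. Fix $x$, and let integrals be against $\pi^0(\cdot\mid x)$. Put $\Psi=\int R_+^2$. We prove by induction that $\Psi\le6C^2Bi$ after $i\le B^3$ updates.

This bound gives $\int R_+\le3CB^2$. Jensen's inequality gives $1/Z\le\int R_++CB$, and so
$$w\le1+3B\le4B.\tag{6}$$
By (3), $R_+w=1/Z-CBw$. Since $\int(1-\ell_\pi)=0$,
$$\int R_+w(1-\ell_\pi)=CB\Big(\int w\ell_\pi-1\Big)\le C^2B.$$
Also $\int w^2(1-\ell_\pi)^2\le4C^2B$, by (6) and $|1-\ell_\pi|\le C$. The inequality $((R+h)_+)^2\le(R_++h)^2$ now shows that one update increases $\Psi$ by at most $6C^2B$. This completes the induction.

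Every update has $K>\alpha$. After $B^3$ updates we would therefore have
$$\alpha B^3<\langle\phi R\rangle\le\sup_x\int R_+\le3CB^2\le\alpha B^3,$$
a contradiction. So the loop stops earlier, with (6) in force. Writing $\ell_E$ for the expert's density, the stopping rule gives
$$\langle\phi w\rangle\le\langle\phi w\ell_E\rangle+3\alpha.\tag{7}$$

**Step 3.** We compare the two sources of alarms. Let $\hat P$ and $P^E$ be the state kernels of $\hat\pi_t$ and $\pi_t^E$. Define the filtered measures
$$\mu_0=\rho_0^E,\qquad\mu_t=(1-\phi)\cdot(\mu_{t-1}\hat P).$$
The bracket $\langle\cdot\rangle$ integrates $x_{t-1}$ against $\mu_{t-1}$. Split this measure as $G+S$, where
$$G=\min(\mu_{t-1},\rho_{t-1}^E),\qquad S=(\mu_{t-1}-\rho_{t-1}^E)_+.$$
Put $s_{t-1}=|S|$, $Q=G\hat P$, $u=Q\phi$ and $v=(S\hat P)\phi$. Then $\langle\phi w\rangle=u+v$ and $v\le s_{t-1}$.

By (4) and (6), the contribution of $G$ to $\langle\phi w\ell_E\rangle$ is at most
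$$4B\,(GP^E)\phi\le4B\,\rho^E_t\phi\le\alpha.$$
The contribution of $S$ is at most $Cv$. Thus (7) yields
$$u+v\le Cv+4\alpha.\tag{8}$$

**Step 4.** We bound the excess mass $s_t$. Consider the policy that follows the expert for $t-1$ steps. At step $t$ it uses $\hat\pi_t$ with probability $(dG/d\rho_{t-1}^E)(x_{t-1})$, and the expert otherwise. Its state law is
$$\nu=Q+(\rho_{t-1}^E-G)P^E.$$
Apply (1) to this policy, obtaining $f$ with $\rho_t^Ef\le\gamma^2$. By (5) and (6),
$$\nu f-\rho_t^Ef\le Qf\le Q\phi+Q[(1-\phi)f]\le u+16B\gamma=u+4\alpha.$$
Let $N=(Q-\rho_t^E)_+$. Since $Q\le\nu$ and the slack is at most $\alpha$, we have $|N|\le\kappa(u+4\alpha)+\alpha$. By (4), $N\phi\ge u-\gamma$. Finally,
$$(\mu_t-\rho_t^E)_+\le(1-\phi)\cdot N+(1-\phi)\cdot(S\hat P).$$
Taking masses, and then using (8) and $\gamma\le\alpha$, gives
$$\begin{aligned}s_t&\le s_{t-1}+(\kappa-1)u-v+4\kappa\alpha+\alpha+\gamma\\&\le s_{t-1}+\big[(\kappa-1)(C-1)-1\big]v+8\kappa\alpha.\end{aligned}$$
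The coefficient of $v$ is nonpositive. Since $s_0=0$, we get $s_t\le8\kappa\alpha t$.

By (8), the mass removed at step $t$ is at most $Cs_{t-1}+4\alpha\le8C\kappa\alpha t$. As $\mu_t\le\rho_t^{\hat\pi}$,
$$D_{TV}(\rho_t^{\hat\pi},\rho_t^E)\le s_t+1-|\mu_t|\le16C\kappa\alpha H^2=\varepsilon.$$

**Step 5.** We count samples using Hoeffding's inequality and a union bound.

- A single set of $\tilde O(\Lambda/\gamma^4)$ demonstrations estimates every $\rho_t^Ef$ within $\gamma^2/2$.
- There are at most $H(1/\gamma+1)$ filter rounds. Each needs $\tilde O(\Lambda/\gamma^2)$ fresh episodes for accuracy $\gamma/2$.
- There are at most $HB^3$ policy rounds. Their integrands are bounded by $4BC$, so each needs $\tilde O(B^2C^2\Lambda/\alpha^2)$ fresh episodes.

We stop the loops at these limits even if an estimate fails. Substituting $B=O(C/\alpha)$, $1/\gamma=O(C/\alpha^2)$ and $H\le1/\alpha$ gives the stated bounds. ∎

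### B.2 Proof of Theorem 2

Split the horizon into $m=\lceil H/k\rceil$ blocks of length at most $k$, and treat them in order. For each block, run the learned prefix and then $\pi^0$. A candidate continuation chooses one member of each $\Pi_t$ in the block, and its importance weights are at most $C^k$.

With $\operatorname{poly}(H)C^{2k}\Lambda/\beta^2$ samples in total, we can estimate within $\beta$ the mean of every $f$ at every time of each block, for every candidate and for the expert. This succeeds with probability $1-\delta$. Select the candidate whose largest estimated gap $\rho_t^\pi f-\rho_t^Ef$ is smallest.

Let $\varepsilon_j$ be the largest TV error in block $j$, with $\varepsilon_0=0$. Applying a common Markov kernel cannot increase TV. So all gaps of the expert's continuation are at most $\varepsilon_{j-1}$, and all gaps of the selected continuation are at most $\varepsilon_{j-1}+4\beta$. By (1),
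$$\varepsilon_j\le\kappa(\varepsilon_{j-1}+4\beta).$$
It therefore suffices to take $\beta=\varepsilon/(4m\kappa^m)$.

Choose $k=\lceil\sqrt{H\log\kappa/\log C}\rceil$, clipped to $[1,H]$. Then
$$C^{2k}\kappa^{2m}\le C^2\kappa^2\exp\big(4\sqrt{H\log\kappa\log C}\big).\qquad∎$$

### B.3 A Masking Lemma

**Lemma 1.** *In the setting of A.1, suppose that the expert has $y_H=0$ almost surely. Suppose there is a "seeded" initial latent law, within TV distance $\omega$ of the true one, under which $y_{0:H}$ has the same law $\mathcal R$ for every fixed typical word $e_{1:H}$. Put*
$$\Delta=\mathcal R(y_H=1),\qquad p=\Pr[\operatorname{Bin}(k,q)>k-L].$$
*If a learner achieves error $\Delta/2$ with $n$ samples for all $M,\theta,b$, then*
$$n+2\ge\frac{\Delta^2}{8(\omega+mp)}.$$

*Proof.* Draw all subsets $\theta_t$ and all entries of $b$ independently and uniformly. Run the learner, and then run its output policy for two more episodes. Call their final bits $Y$ and $Y'$. We modify this experiment three times.

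**Step 1.** Replace each use of $b$ by a fresh uniform value. This matters only if some pair $(t,i_t)$ repeats, so the TV cost is at most $(H+1)(n+2)^2/M$. The last two coordinates of every observation are now independent noise.

**Step 2.** Start all episodes from the seeded law, leaving the demonstrations unchanged. This costs at most $(n+2)\omega$.

**Step 3.** Generate the bits of each episode independently from $\mathcal R$, ignoring the actions.

To bound the cost, condition on $\theta$, the demonstrations, the noise coordinates and the learner's randomness. Actions are then functions of earlier bits. Given the earlier episodes, the probability of a prefix $y_{0:t}$ in Step 2 therefore equals its probability under the fixed word $e_{1:t}$ that it induces. A typical prefix extends to a typical full word by appending mistakes. For such prefixes, this probability is given by $\mathcal R$.

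The two experiments can thus be coupled until the first atypical word. In the new experiment, everything the learner sees is independent of $\theta$. This includes the demonstrations, whose word is identically zero. So the number of correct steps in each block of each episode is $\operatorname{Bin}(k,q)$. The cost is at most $(n+2)mp$.

**Step 4.** The variable $W=(Y-\Delta)(Y'-\Delta)$ lies in an interval of length at most 1. In the final experiment its mean is zero. In the original experiment,
$$\mathbb EW=\mathbb E(\rho_H^{\hat\pi}f-\Delta)^2\ge\Delta^2/8,$$
because $\rho_H^{\hat\pi}f\le\operatorname{err}(\hat\pi)\le\Delta/2$ with probability at least $1/2$. The three costs therefore sum to at least $\Delta^2/8$. Let $M\to\infty$. ∎

### B.4 Proof of Theorem 3

Choose rationals with $1/C\le q<q'<1-1/\kappa$. Let $k$ be the largest integer at most $\sqrt H$ for which $q'k$ is an integer. Put $m=k$ and $L=(1-q')k$. We use environment A.2, where now
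$$\lambda=(\kappa-1)(1-q')/q'>1.$$

**Step 1.** We verify equivalence and compactness. Couple any policy with the expert, using the same initial state and labels $i_t$. Their states agree unless the policy makes a mistake at its ticket's step. Given that mistake, it enters the absorbing alarm state at once with probability $1/\kappa$. Hence
$$D_{TV}(\rho_t^\pi,\rho_t^E)\le\kappa\,\rho_t^\pi f.$$
The expert never enters alarm, so $\rho_t^Ef=0$.

**Step 2.** We verify masking. For each rank, move initial mass $\tau_1/\kappa$ from idle to a state armed for block 1. The total moved is $\omega\le k\tau_1\le\lambda^{1-m}/2$, which does not exceed the idle mass.

Fix a typical word. Each block has at least $L$ mistakes, and the sleepers remaining at its end are exactly those created by its last $L$ mistakes. After block $j$, each rank therefore has mass
$$\frac{L(1-1/\kappa)\tau_j}{k-L}=\frac{\lambda\tau_j}{\kappa}.$$
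Together with the seed, this shows that every block $j$ starts with mass $\tau_j/\kappa$ at each rank.

At a mistake in block $j$, the current ticket sends mass $\tau_j/\kappa$ to alarm. At a correct step, one rank sends the same mass. There are enough ranks because the word is typical. So the law of the alarm time, which determines $y_{0:H}$, does not depend on the word. Summing over steps gives $\Delta=1/(2\kappa)$.

**Step 3.** Hoeffding's inequality gives $p\le e^{-2(q'-q)^2k}$. Thus $\omega+mp=e^{-\Omega(\sqrt H)}$, and Lemma 1 proves the theorem. ∎

### B.5 Proof of Theorem 4

We use environment A.3. The expert has $\rho_t^Ef\le\sigma$ at all times, and $y_H=0$ almost surely.

**Step 1.** We verify equivalence. Couple any policy with the expert, using the same initial state, ticket coin and labels. The latent states differ in only two cases:

- the policy is stuck and the expert is off;
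- the policy is a sleeper and the expert is waiting.

At time $t$, therefore,
$$\rho_t^\pi f-\rho_t^Ef=\Pr(\text{stuck}),\qquad D_{TV}(\rho_t^\pi,\rho_t^E)\le\Pr(\text{stuck})+\Pr(\text{sleeper}).$$
There are no sleepers after the last block. For $t\le mk$, let $h$ be the probability that the ticket lies in the current block, is at most $t$, and had a mistake at its step. The coin is tossed after the action. So for every policy,
$$\Pr(\text{sleeper})\le\zeta h,\qquad\Pr(\text{stuck})\ge(1-\zeta)h\Big(1-\frac1{2k}\Big)^k\ge\frac{(1-\zeta)h}{2}.$$
Since $2\zeta/(1-\zeta)=\kappa-1$, condition (1) follows.

**Step 2.** We verify masking. Put $U_j=2k(1-\zeta)\tau_j$, and move initial mass $U_1$ from off to stuck. This is possible because
$$\omega=U_1\le2\sigma\lambda^{1-m}\le1-\sigma.$$

Fix a typical word, and suppose block $j$ starts with stuck mass $U_j$. At a correct step, the current ticket sends mass $(1-\zeta)\tau_j$ to off. At a mistake, the stuck states send mass $U_j/(2k)=(1-\zeta)\tau_j$ to off, and the current ticket replaces it exactly. In both cases the same mass turns off, and the stuck mass remains $U_j$.

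At the end of the block, the sleeper mass is $L\zeta\tau_j$ and the waiting mass is $(k-L)\zeta\tau_j$. The waiting mass turns off. The stuck mass becomes
$$U_j+L\zeta\tau_j=\lambda U_j.$$
By induction, the law of the time of turning off does not depend on the word. This time determines $y_{0:H}$. Moreover,
$$\Delta\ge L\zeta\sum_j\tau_j=\sigma\zeta L/k.$$

**Step 3.** Choose rationals $1/C\le q<q'<1$, and define $k,m,L$ from $q'$ as in B.4. Then $\lambda>1$ is constant, $\Delta\ge\sigma\zeta(1-q')$, and $\omega+mp=e^{-\Omega(\sqrt H)}$. Lemma 1 gives the first claim.

For $C\ge2$, take instead $A=\lfloor C\rfloor$, $g=1$ and
$$k=4\big\lceil\sqrt{H\log\kappa/\log A}\big\rceil,\qquad m=\lfloor H/k\rfloor,\qquad L=k/4.$$
Then $\Delta\ge\sigma\zeta/4$ and $\lambda=1+(\kappa-1)/16\ge\kappa^{1/16}$. The Chernoff bound gives
$$p\le\exp\big(-k\,\mathrm{KL}(\tfrac34\,\|\,\tfrac1A)\big)\le A^{-k/6}.$$
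For the last inequality, the divergence exceeds $0.13$ when $A=2$, and is at least $\frac34\log A-0.57$ when $A\ge3$.

Put $X=\sqrt{H\log\kappa\log A}$. For large $H$ we have $m-1\ge X/(16\log\kappa)$, so
$$\omega+mp\le e^{-X/256}+He^{-2X/3}.$$
Since $\log A\ge\frac12\log C$, Lemma 1 gives the second claim. ∎
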